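# ONE RADIOGRAPH DETERMINES A CONNECTED, PIECEWISE SMOOTH, NON-RADIAL SOLID OF REVOLUTION AND ITS UNKNOWN RADIAL BLUR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the reconstruction of a binary axially symmetric object from a single parallel-beam radiograph when the blur is an unknown rotation invariant probability measure. Suppose that the object is a connected Lipschitz solid with a piecewise smooth profile, and is not spherically symmetric. We prove that the complete noise-free radiograph determines both the object and the blur. The competing objects need only be axially symmetric, compactly supported, measurable and finitely valued. Some regularity of the true object is necessary: arbitrarily close to any nonzero binary object there are two measurable binary objects with the same radiograph under different smooth blurs. Finally, for the solids covered by the uniqueness theorem, the relaxation of Bergounioux and Srour converges to the true object and blur, if it is also minimized over a compact family containing that blur and its parameters are suitably coupled.

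**Key words:** *tomography, blind deconvolution, binary constraint, relaxation, Pompeiu problem*

**Mathematics Subject Classification:** *44A12, 44A35, 49J45, 35R35*

---

## 1 Introduction

We consider the single-view tomography model of [1, 3]. The observed image is

$$g=k*H_ou \quad\text{on }\mathbb R^2, \tag{1.1}$$

where

1. $u$ is an *object*: a compactly supported measurable real function on $\mathbb R^3$, invariant under rotations about the $z$-axis, which takes finitely many values. We also write it $u(r,z)$. It is *binary* if its values lie in $\{0,1\}$.

2. $H_o$ integrates along parallel rays orthogonal to the axis:
$$(H_ou)(y,z)=2\int_{|y|}^{\infty}u(r,z)\frac{r\,dr}{\sqrt{r^2-y^2}} .$$

3. $k$ is a *blur*: a rotation invariant Borel probability measure on $\mathbb R^2$.

A *regular solid* is a bounded, connected, axially symmetric Lipschitz domain $E\subset\mathbb R^3$ whose profile is a finite union of compact embedded $C^\infty$ arcs that meet only at their endpoints. Here the profile is the trace of $\partial E$ on a closed meridian half-plane. Edges and cavities are allowed.

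In [1, 3] the blur is known, and the binary constraint is the main difficulty. Bergounioux and Srour [3] replace it by

$$\mathcal D_\alpha=\Big\{u\in H^1(\Omega):\ 0\le u\le1,\ \int_\Omega u(1-u)\le\alpha\Big\},$$

where $\Omega$ is a bounded meridian domain. They derive an optimality system for fixed $\alpha>0$.

In practice the blur has to be measured, for instance from a separate image of a known edge [13]. We ask whether the snapshot itself determines it. For grey objects it does not. If $P$ is a compactly supported radial probability density on $\mathbb R^3$, then $H_o(P*u)=H_oP*H_ou$, so a blur can be absorbed into the object. A positive answer must therefore come from the binary constraint.

Blind deconvolution has a large literature. Lane and Bates [15] argued for generic uniqueness from the irreducibility of Fourier transforms, and Chan and Wong [7] introduced a total variation method. Esedoglu [10] used a phase field to recover bar codes under a Gaussian blur of unknown width; recent algorithms for binary images include [8, 20]. Radial kernels are tied to the Pompeiu problem [5, 19, 2], which concerns sets whose Fourier transform vanishes on a real or complex sphere. Uniqueness in (1.1) is easy if neither of the two objects has such a sphere. However, the competitor cannot be assumed to have this property, and even convex non-spherical domains of $\mathbb R^3$ may lack it [11]. We know of no earlier uniqueness theorem for (1.1) with arbitrary radial blurs and arbitrary measurable binary competitors.

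We prove three results.

- Let $u=\chi_E$, where $E$ is a regular solid that is not spherically symmetric. Then (1.1) determines $(u,k)$ among all objects and all blurs. This fails for every spherically symmetric regular solid, for some blur (Theorem 3.5).
- Without regularity, uniqueness fails arbitrarily close in $L^1$ to every nonzero binary object (Theorem 4.1).
- For the solids in the uniqueness theorem, the blind version of the relaxed problem of [3] converges as $\alpha\to0$, for a compact family of blurs and suitably coupled parameters (Theorem 5.1).

Section 2 collects geometric facts about the outermost points of an object. Section 3 proves uniqueness, by showing that near such points a competitor would be a superposition of waves whose amplitudes are incompatible with taking finitely many values. Sections 4 and 5 treat rough objects and the relaxed problem.

## 2 The Outermost Points of an Object

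For a compactly supported distribution $w$ on $\mathbb R^3$ and $\theta\in S^2$, set

$$L_w(\xi)=\int w(x)e^{x\cdot\xi}\,dx,\qquad h_w(\theta)=\max_{x\in\operatorname{supp}w}x\cdot\theta .$$

Let $\mathcal Rw(\theta,p)$ be the integral of $w$ over the plane $x\cdot\theta=p$. We denote by $\varphi$ the angle between $\theta$ and the axis, and put $\tau=\cos\varphi$ and $\kappa=\cot\varphi$. For an object, $h_w$ is a function of $\tau$.

### 2.1 Faces and Edges

Suppose that, for $\tau$ in an open interval $I\subset(0,1)$, the maximum defining $h_w$ is attained at a single point $x(\theta)$, off the axis. We say that the object $w$ *exposes*

- a *face* if, near $x(\theta)$, it equals $\pm1$ on one side of a smooth surface of positive Gauss curvature and $0$ on the other;
- an *edge* if $x(\theta)$ stays on a circle $r=r_0$, $z=z_0$, and near $(r_0,z_0)$ the function $w(r,z)$ is a finite linear combination of indicators of smooth curvilinear sectors with this vertex. The sectors have angles in $(0,\pi)$, and $x\cdot\theta$ has negative derivative along their sides.

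Let $R_1$ and $R_2$ be the azimuthal and meridian radii of curvature. For an edge, $R_1=r_0/\sin\varphi$ and $R_2=0$. With primes denoting $\partial_\varphi$,

$$R_1'=\kappa(R_2-R_1). \tag{2.1}$$

Consider on $\operatorname{supp}w$ either the function $-x\cdot\theta$ or the distance from $x(\theta)+t\theta$, with $t>0$. Subtract its minimum. The Morse lemma with parameters reduces it to $y_1^2+y_2^2+y_3$ on $\{y_3>0\}$ at a face. At an edge it reduces it, on each sector, to $y_1+y_2+y_3^2$ on $\{y_1,y_2>0\}$. Thus, for small $s$, the push-forward of $w\,dx$ by this function has density

$$s_+\,\psi(s)\ \text{ at a face},\qquad s_+^{3/2}\,\psi(s)\ \text{ at an edge}, \tag{2.2}$$

with $\psi$ smooth in $s$ and in the parameters.

We also need the expansion of $L_w(\rho\theta)$ as $\rho\to+\infty$. It depends only on the germ of $w$ at $x(\theta)$.

At an edge, the azimuthal integral gives the Bessel function $I_0(\rho r\sin\varphi)$. Expanding it and integrating by parts on each sector yields

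$$L_w(\rho\theta)\sim e^{\rho h_w}(\sin\varphi)^{-1/2}\sum_{j\ge0}Q_j(e^{i\varphi})\,\rho^{-j-5/2}. \tag{2.3}$$

The $Q_j$ are rational functions, possibly all zero.

At a face,

$$L_w(\rho\theta)=\pm2\pi\sqrt{R_1R_2}\,\rho^{-2}e^{\rho h_w}\big(1+b\rho^{-1}+O(\rho^{-2})\big), \tag{2.4}$$

where, with $l=\log R_2$,

$$b=-\frac5{8R_1}-\frac3{8R_2}-\frac{\kappa^2(R_2-R_1)}{8R_1^2}+\frac{\kappa l'}{4R_1}+\frac{3l''-l'^2}{24R_2}. \tag{2.5}$$

To obtain this, write the face as $r=r(z)$ and apply Laplace's method to

$$\frac{2\pi}{\rho\sin\varphi}\int r(z)\,I_1\big(\rho r(z)\sin\varphi\big)\,e^{\rho z\cos\varphi}dz,\qquad I_1(x)=\frac{e^x}{\sqrt{2\pi x}}\Big(1-\frac3{8x}+\dots\Big).$$

At the critical point, $r=R_1\sin\varphi$ and $p:=-1/r_{zz}=dz/d\kappa=R_2\sin^3\varphi$. The standard second coefficient, expressed in the variable $\kappa$, is

$$b\sin\varphi=-\frac3{8r}+\frac{(\sqrt r)_{\kappa\kappa}}{2p\sqrt r}+\frac{p_{\kappa\kappa}}{8p^2}-\frac{p_\kappa^2}{6p^3}.$$

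Using $\partial_\kappa=-\sin^2\varphi\,\partial_\varphi$ and (2.1) gives (2.5). For a sphere of radius $d$ we get $b=-1/d$.

The next lemma says that two parallel faces without umbilics never have proportional expansions.

**Lemma 2.1.** *Consider a face without umbilics, and let $\ell\ne0$ satisfy $R_1+\ell>0$ and $R_2+\ell>0$. Let $b_\ell$ be (2.5) with $R_i$ replaced by $R_i+\ell$. Then the functions*
$$\frac{(R_1+\ell)(R_2+\ell)}{R_1R_2}\qquad\text{and}\qquad b_\ell-b_0$$
*are not both constant on any interval.*

*Proof.* Suppose the first function equals $c>0$. By (2.1), $A=R_1$ can serve as the variable, and $(R_1^2\sin^2\varphi)'=2R_1R_2\sin\varphi\cos\varphi$. The same identity holds for the parallel surface. Hence
$$\big((A+\ell)^2-cA^2\big)\sin^2\varphi=C_0 .$$
The constant $C_0$ is nonzero because $A$ is not constant. Therefore

$$\kappa^2=\frac{(A+\ell)^2-cA^2}{C_0}-1,\qquad R_2+\ell=\frac{c\ell A}{(c-1)A-\ell}.$$

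Since $\partial_\varphi=\kappa(R_2-A)\partial_A$ and $\kappa'=-1-\kappa^2$, both $b_0$ and $b_\ell$ are rational functions of $A$. We compare their poles at $A=0$, where $R_2=-\ell$ and $R_2+\ell\sim-cA$.

Formula (2.5) gives $b_0=O(\kappa^2A^{-2})+O(A^{-1})$. For $l=\log(R_2+\ell)$ we have $l'=\kappa(-\ell/A+O(1))$, and so

$$3l''-l'^2=-\frac{4\kappa^2\ell^2}{A^2}+\frac{3\ell}{A}+O(\kappa^2A^{-1})+O(1).$$

If $\kappa^2\neq0$ at $A=0$, then $b_\ell$ has a triple pole, while $b_0$ has at most a double pole. Otherwise $C_0=\ell^2$ and $\kappa^2\sim2A/\ell$. Then $b_\ell\sim5\ell/(24cA^2)$, while $b_0=O(A^{-1})$. In both cases $b_\ell-b_0$ is a nonconstant rational function. □

### 2.2 Removal of the Spherical Parts

The outermost points of $E$ may all lie on spheres. The next two lemmas expose what lies beneath them.

**Lemma 2.2.** *Let $E$ be a regular solid whose boundary is not a finite union of spheres. There are finitely many balls $B_i$, centred on the axis, such that $w=\chi_E-\sum\pm\chi_{B_i}$ exposes an edge or a face without umbilics.*

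*Proof.* Choose a point $y_0$ of the profile, off the axis, near which the profile is not an arc of a circle centred on the axis. Distinct circles of this kind cross transversally off the axis, and the profile is a Lipschitz curve. Hence $y_0\in\operatorname{supp}w$ for every choice of balls.

By Sard's theorem there are intervals $I\subset(0,1/2)$, arbitrarily close to $0$, on which the points of the profile with normal $\pm(\sin\varphi,\cos\varphi)$ form finitely many smooth branches of nonzero curvature. After shrinking $I$, each branch either has no umbilics or lies on a sphere centred on the axis.

Subtract the corresponding balls, with signs that cancel the jumps along the spherical branches. Their radii are bounded independently of $I$. As $y_0\in\operatorname{supp}w$, the maximizers of $x\cdot\theta$ are off the axis when $I$ is close enough to $0$. The jumps of $w$ lie on finitely many compact smooth arcs. On these arcs, a normal with $\tau\in I$ occurs only along the branches without umbilics.

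Suppose first that the meridian maximizer is one fixed point for all $\tau$ in a subinterval. Shrink the subinterval so that no half-arc issuing from this point is orthogonal to $\theta$. The half-arcs along which $x\cdot\theta$ increases lie where $w=0$, so their jumps cancel. Pair each remaining half-arc with a fixed half-line along which $x\cdot\theta$ decreases and which is tangent to none of them. This writes $w$ locally as a combination of sectors, so $w$ exposes an edge.

Otherwise, take any $\tau\in I$ with a unique maximizer; such $\tau$ are dense. This maximizer is a limit of different maximizers for nearby directions, and the joining chords become orthogonal to $\theta$. It therefore lies on a branch without umbilics, at the parameter $\tau$. There are finitely many branches, so one of them realizes $h_w$ on a subinterval. The subtracted circles meet this branch in a closed nowhere dense set. Away from that set, $w$ exposes a face. □

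We call *motion operator* a finite linear combination $\mathcal T$ of compositions with rigid motions of $\mathbb R^3$. It maps finitely valued functions to finitely valued functions.

**Lemma 2.3.** *Let $w$ expose a face or an edge on $I$. Suppose that $u-w$ is a sum of functions that are radial about points of the axis with distinct heights $z_1,\dots,z_N$. Suppose also that $dh_w/d\tau\notin\{z_1,\dots,z_N\}$ at some $\tau_*\in I$. Then there are a motion operator $\mathcal T$, a nonempty open set $V$ of directions with $\tau\in I$, and $\varepsilon>0$ such that*
$$\mathcal Tu=w\quad\text{on }\{x\cdot\theta>h_w(\theta)-\varepsilon\},\qquad\theta\in V .$$

*Proof.* Let $e$ be the unit vector of the axis. Fix $\theta$, and choose rotations $O_0,\dots,O_N$ with $\theta\cdot O_je=\tau_*+j\eta$, where $\eta>0$ is small. Summing over the permutations of $\{0,\dots,N\}$, set

$$\mathcal Tf(x)=\sum_\pi\operatorname{sgn}(\pi)\,f\Big(O_{\pi(0)}^{-1}\Big(x-\sum_{i=1}^Nz_iO_{\pi(i)}e\Big)\Big).$$

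If $f$ is radial about $z_je$, exchanging $\pi(0)$ and $\pi(j)$ changes only the sign of a term. Thus $\mathcal Tu=\mathcal Tw$.

In the direction $\theta$, the term of $\mathcal Tw$ with index $\pi$ has support function

$$\text{const}+\eta\Big(\frac{dh_w}{d\tau}(\tau_*)\,\pi(0)+\sum_iz_i\,\pi(i)\Big)+O(\eta^2).$$

The $N+1$ coefficients are distinct. By the strict rearrangement inequality, one term reaches strictly further than all the others, and it does so for nearby directions too. Compose $\mathcal T$ with the inverse of the motion of this term, and correct the sign. □

The condition on $dh_w/d\tau$ can always be met for an edge or a face without umbilics, since $h_w$ is then not affine in $\tau$. For a spherical face, $dh_w/d\tau$ is the height of the centre.

## 3 Uniqueness of the Object and of the Blur

Throughout this section $u=\chi_E$, where $E$ is a regular solid. Suppose that $k*H_ou=\tilde k*H_o\tilde u$. The Fourier slice theorem and axial symmetry give
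$$\hat k(|\xi|)\,\hat u(\xi)=\hat{\tilde k}(|\xi|)\,\hat{\tilde u}(\xi),\qquad\xi\in\mathbb R^3.$$
Near the origin, $\hat{\tilde u}/\hat u$ is therefore radial. By analytic continuation,

$$L_{\tilde u}(\rho\theta)=m(\rho)\,L_u(\rho\theta),\qquad\theta\in S^2, \tag{3.1}$$

for an even meromorphic function $m$ with $m(0)=1$.

In Sections 3.1 and 3.2 we assume only that $\tilde u$ is an object satisfying (3.1) with a **nonconstant** meromorphic $m$.

### 3.1 The Radial Multiplier

We use the local support theorem [4]: if $F$ is a compactly supported distribution and $\mathcal RF(\theta,p)=0$ for $p>p_0$ and $\theta$ near $\theta_0$, then $F=0$ on $\{x\cdot\theta_0>p_0\}$. Consequently,

$$h_F(\theta_0)=\limsup_{\theta\to\theta_0}\ \sup\operatorname{supp}\mathcal RF(\theta,\cdot). \tag{3.2}$$

**Lemma 3.1.** *There is a distribution $\mu$ on $\mathbb R$, with $\ell:=\max\operatorname{supp}\mu$ finite, such that*
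$$\mathcal R\mathcal T\tilde u=\mu*\mathcal R\mathcal Tu,\qquad h_{\mathcal T\tilde u}=h_{\mathcal Tu}+\ell \tag{3.3}$$
*for every motion operator with $\mathcal Tu\ne0$. If $\ell\le0$, then $m$ has infinitely many poles.*

*Proof.* For almost every direction $\theta_0$ with small $\tau>0$, the function $x\cdot\theta_0$ has a single maximizer on $\overline E$. It is either a point of positive curvature or a corner of the profile with nonzero angle. By (2.2),
$$\mathcal Ru(\theta_0,h_u(\theta_0)-s)=s_+^\beta\psi(s)+\psi_1(s).$$
Here $\beta\in\{1,3/2\}$, $\psi\in C_c^\infty$, $\psi(0)>0$, and $\psi_1$ is bounded with compact support in $(0,\infty)$.

This function has a convolution inverse supported in $[0,\infty)$. Indeed, fractional differentiation of order $\beta+1$ reduces the inversion of the first term to a Volterra equation of the second kind. The second term is then handled by a locally finite Neumann series.

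Set $\mu=\mathcal R\tilde u(\theta_0,\cdot)*\mathcal Ru(\theta_0,\cdot)^{-1}$. By (3.1), $\mathcal R\tilde u=\mu*\mathcal Ru$ in every direction. Rigid motions preserve this identity. The second part of (3.3) follows from (3.2) and Titchmarsh's theorem, by which the upper endpoints of supports add under convolution.

Now let $\ell\le0$. The decomposition above gives
$$|L_u(\rho\theta_0)|\ge c|\rho|^{-\beta-1}e^{h_u(\theta_0)\operatorname{Re}\rho}\qquad\text{for }\operatorname{Re}\rho\ge C\log(2+|\rho|).$$
Thus $m$ is polynomially bounded in this region and, being even, in its mirror image.

If $m$ had finitely many poles, its product with a polynomial would be entire of finite order. By the Phragmén–Lindelöf principle, $m$ would be rational. So $P_1(\Delta)\tilde u=P_2(\Delta)u$ for nonzero polynomials $P_1,P_2$. Isolating the highest power of $\Delta$ shows that a nontrivial combination of $u$ and $\tilde u$ belongs to $H^2(\mathbb R^3)$. It is finitely valued, hence zero. Then $m$ is constant, a contradiction. □

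Poles force analyticity, as in the Pompeiu problem. We use the following theorem from free boundary regularity [6, 14, 19]; see also [18].

> *Let an open set $D\subset\mathbb R^n$ be Lipschitz near $x_0\in\partial D$, and let $f$ be real analytic with $f(x_0)\ne0$. Suppose that, near $x_0$, a real function $W$ satisfies $\Delta W=f\chi_D$ and vanishes outside $D$. Then $\partial D$ is analytic near $x_0$.*

The conclusion also holds for complex solutions of $(\Delta-\rho_0^2)v=\chi_D$ that vanish outside $D$, with $\rho_0\in\mathbb C$. To see this, apply the theorem to $W(x,s)=\operatorname{Re}(v(x)e^{i\rho_0s})$ near $s=0$.

**Lemma 3.2.** *Suppose that $\ell\le0$ and that $\partial E$ is not a finite union of spheres. Then the balls in Lemma 2.2 can be chosen so that $w$ exposes an analytic face without umbilics, on which $R_1+\ell>0$ and $R_2+\ell>0$.*

*Proof.* Let $\rho_0$ be a pole of $m$. It is nonzero since $L_u(0)>0$. By (3.1), $L_u$ vanishes on $\rho_0S^2$, and hence on the complex quadric $\xi\cdot\xi=\rho_0^2$. So $L_u/(\xi\cdot\xi-\rho_0^2)$ is entire. By [12, Theorem 7.3.2],
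$$u=(\Delta-\rho_0^2)v$$
with $v$ compactly supported. This $v$ vanishes in the unbounded component of $\mathbb R^3\setminus\overline E$. The outer boundary of $E$, which is connected, is therefore analytic. If it is not a sphere, take $w=u$.

If it is a sphere with centre $x_*$, let $v_0$ be the radial solution of $(\Delta-\rho_0^2)v_0=1$ on $\mathbb R^3\setminus\{x_*\}$ with zero Cauchy data on that sphere. Unique continuation gives $v=v_0$ in $E\setminus\{x_*\}$. Near the boundary of a cavity $D$, the function $v_0-v$ then solves the equation with right-hand side $\chi_D$ and vanishes outside $D$. So $\partial D\setminus\{x_*\}$ is analytic. In this case take $w=-\sum\chi_D$, summed over the non-spherical cavities.

In both cases $w$ exposes an analytic face without umbilics, for suitable $\tau$ near $0$. By Lemma 2.3 and (3.3), $h_w+\ell$ agrees with a support function on an open set of directions. There $R_1+\ell\ge0$ and $R_2+\ell\ge0$. As $R_1$ is not constant, it remains to exclude $R_2\equiv-\ell$.

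In that event the profile of the boundary component lies on a circle not centred on the axis. The component is Lipschitz and has at most one singular point, so it is a round torus. Its radii satisfy $r_0>d=-\ell$.

If the torus is the outer boundary, $h_{\tilde u}=h_u+\ell$ is the support function of a flat disc. Then $\tilde u=0$, which is excluded.

If it bounds a cavity $D$, then $x_*\notin\overline D$. For every pole, $1+\rho_0^2(v_0-v)$ is a Neumann eigenfunction of $D$ equal to $1$ on $\partial D$. Hence $\rho_0=i\omega$ with $\omega$ real, and $L_{\chi_D}(i\omega\theta)=0$ for all $\theta$. By Lemma 3.1 this happens for arbitrarily large $\omega$.

We exclude this directly (compare [2]). Centre the torus at the origin. On a compact interval of $\varphi$ in $(0,\pi/2)$, stationary phase gives
$$\omega^2L_{\chi_D}(i\omega\theta)=\operatorname{Re}\big(e^{i\omega r_0\sin\varphi}Z\big)+O(\omega^{-1}),\qquad Z=\sum_\pm c_\pm e^{\pm i\omega d}\sqrt{\frac{r_0}{\sin\varphi}\pm d},$$
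with $|c_+|=|c_-|\ne0$. Here $|Z|$ is bounded below and $\partial_\varphi Z$ is bounded, uniformly in $\omega$. So the expression cannot vanish identically for large $\omega$. □

### 3.2 The Competitor Near an Exposed Point

Take $w$, $\mathcal T$ and $V$ as in Lemma 2.3, and put $F=\mathcal Tu$ and $\tilde F=\mathcal T\tilde u$. In this subsection we assume that

$$\ell>0,\quad\text{or}\quad w\text{ exposes an analytic face with }R_1+\ell>0,\ R_2+\ell>0. \tag{3.4}$$

Fix $\theta_0\in V$. By (3.3), $x_\ell=x(\theta_0)+\ell\theta_0$ is the unique maximizer of $x\cdot\theta_0$ on $\operatorname{supp}\tilde F$. Near it we use the coordinates $x=x(\theta)+t\theta$. For a face we put
$$q(\theta,t)=(1+t/R_1)(1+t/R_2).$$

**Lemma 3.3.** *Near $x_\ell$ we have, in the sense of distributions,*
$$\tilde F(\theta,t)=\int\mu(s)\,(s-t)_+^\beta\,a(s,\theta,t)\,ds, \tag{3.5}$$
*with $a$ smooth. Write $a_0(\theta,t)=a(t,\theta,t)$. At a face, $\beta=0$ and $a_0=\pm q^{-1/2}$. At an edge, there is $j$ with $Q_j\not\equiv0$ such that*
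$$\beta=j+\tfrac12,\qquad a_0=\frac{C\,Q_j(e^{i\varphi})}{\sqrt{t(r_0+t\sin\varphi)}},\quad C\ne0. \tag{3.6}$$

*Proof.* Let $\mu_1$ be $\mu$ multiplied by a cut-off that equals $1$ near $\ell$ and has small support.

*First case: $\ell>0$.* Let $U(s)=2\cos(s\sqrt{-\Delta})F$. Then
$$\mathcal RU(s)(\theta,p)=\mathcal RF(\theta,p-s)+\mathcal RF(\theta,p+s).$$
So $\tilde F$ and $\int\mu_1(s)U(s)\,ds$ have the same Radon transform for $p>h_F(\theta)+\ell-\varepsilon$. By the support theorem they agree near $x_\ell$.

Kirchhoff's formula gives $U=2\partial_s(sM_sF)$, where $M_s$ is the spherical mean of radius $s$. By (2.2), $U=(s-t)_+^\beta a$ with $a$ smooth, where $\beta=0$ at a face and $\beta=1/2$ at an edge.

At an edge, $a$ cannot vanish to infinite order all along $s=t$. Otherwise $\tilde F$ would be smooth and finitely valued near $x_\ell$, hence zero there, although $x_\ell\in\operatorname{supp}\tilde F$. So we can increase $\beta$ by an integer until $a_0\not\equiv0$.

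Finally, Laplace's method gives
$$2\cosh(s\rho)L_F(\rho\theta)=L_{U(s)}(\rho\theta)=\frac{2\pi\Gamma(\beta+1)}{\rho^{\beta+2}}\,e^{\rho(h_w+s)}\Big(\sqrt{(R_1+s)(R_2+s)}\,a_0(\theta,s)+o(1)\Big).$$
Comparison with (2.3) and (2.4) identifies $a_0$.

*Second case: $\ell\le0$.* We construct an exact progressing wave (compare [16]) along the segment $\theta=\theta_0$, $\ell\le t\le0$. Near this segment,
$$q^{1/2}\Delta\,q^{-1/2}=\partial_t^2+P_t,$$
where $P_t$ is a second order operator in $\theta$ with analytic coefficients. Put $\sigma=s-t$ and $\eta=s+t$, and consider

$$Y=q(\theta,-\sigma)^{1/2}+\frac14\int_{-\sigma}^{\eta}\!\int_0^{\sigma}PY\,d\sigma'\,d\eta'. \tag{3.7}$$

We solve (3.7) by iteration, for complex variables with $|\sigma|<1/K$ and $\operatorname{dist}(\eta,[2\ell,0])<1/K$. Let $N=K|\sigma|+|\sigma+\eta|$. At the point $\sigma'=\gamma_1\sigma$, $\eta'=-\sigma+\gamma_2(\sigma+\eta)$, with $\gamma_1,\gamma_2\in[0,1]$, this weight is at most
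$$|\sigma|+(K-1)\gamma_1|\sigma|+\gamma_2|\sigma+\eta|.$$
Hence the double integral of $N^n/n!$ is at most $N^{n+2}/((K-1)(n+2)!)$.

By Cauchy's estimates, $n$ operators $P_t$ applied to the first term of (3.7) are bounded by $(Cn)^{2n}$, on a fixed complex neighbourhood of $\theta_0$. The $n$-th term of the iteration is thus $O((C'N^2/K)^n)$. Since $N\le2|\ell|+3$, the series converges for large $K$.

The sum $Y$ is analytic and satisfies $4Y_{\sigma\eta}=PY$. It equals $1$ for $s=t$ and $q^{1/2}$ for $s=0$. Therefore
$$U=\pm q^{-1/2}\,Y\,\chi_{\{t<s\}}$$
solves the wave equation, and $U(0)=F$ near $x(\theta_0)$.

The surfaces $t=s$ are strictly convex. Planes close to their tangent planes therefore cut the support of $U(s)$ in small discs. The integrals of $U$ over these discs solve the one-dimensional wave equation in $(s,p)$, and vanish for $p-s>h_w(\theta)$. Hence they depend only on $p-s$, and equal $\mathcal RF(\theta,p-s)$.

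After a spatial cut-off, the support theorem again gives $\tilde F=\int\mu_1(s)U(s)\,ds$ near $x_\ell$. □

The next lemma is the main use of the fact that the competitor is finitely valued.

**Lemma 3.4.** *Assume that $a_0(\theta_0,\ell)\ne0$, and let $\Phi(t)=\int\mu(s)(s-t)_+^\beta\,ds$. Near $x_\ell$, the function $\tilde F$ equals a function $\Psi(t)$ of $t$ alone. For every $\theta$ near $\theta_0$, the function*
$$\frac{\Psi(t)}{a_0(\theta,t)}-\Phi(t)$$
*is continuous near $t=\ell$, up to a null set.*

*Proof.* The fractional derivative of order $\beta+1$ of $\sigma_+^{\beta+1}$ times a smooth function is smooth on $[0,\infty)$. So there is a smooth kernel $G$ such that, for $s\ge t$,
$$(s-t)^\beta\big(a(s,\theta,t)-a_0(\theta,t)\big)=\int_t^sG(\theta,t,t')\,(s-t')^\beta\,dt'.$$
Then (3.5) becomes

$$\tilde F(\theta,t)=a_0(\theta,t)\Phi(t)+\int_t^\infty G(\theta,t,t')\Phi(t')\,dt'. \tag{3.8}$$

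The distribution $\Phi$ vanishes for $t>\ell$. The left side is bounded, and the integral operator gains one derivative in the scale $W^{j,\infty}_{loc}$, $j\in\mathbb Z$. By iteration, $\Phi$ is bounded near $\ell$.

The integral in (3.8) is thus continuous in $(\theta,t)$. For almost every $t$, the function $\tilde F(\cdot,t)$ is continuous and finitely valued, hence constant. Both claims follow. □

### 3.3 The Uniqueness Theorem

**Theorem 3.5.** *Let $E$ be a regular solid and $u=\chi_E$.*

1. *Suppose that $E$ is not spherically symmetric. If $\tilde u$ is any object, $k$ and $\tilde k$ are any blurs, and*
$$k*H_ou=\tilde k*H_o\tilde u\quad\text{on }\mathbb R^2,$$
*then $\tilde u=u$ almost everywhere and $\tilde k=k$.*

2. *If $E$ is spherically symmetric, this equality holds for some blurs $k,\tilde k$ and some binary $\tilde u\ne u$.*

*Proof.* For the second part, centre $E$ at the origin. Let $\tilde u$ be the indicator of a different ball or spherical shell with the same centre and volume. Take $k=H_o\tilde u/|E|$ and $\tilde k=H_ou/|E|$.

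For the first part, it suffices to show that $m$ in (3.1) is constant. Indeed, $m(0)=1$ then gives $\tilde u=u$. The Fourier transform of $H_ou$ is nonzero on a dense set, so $\tilde k=k$.

We prove the following claim for **every** object $\tilde u$ that satisfies (3.1) with nonconstant $m$:

$$\ell=0,\ \text{ and }\ h_{\mathcal T(\tilde u-cu)}(\theta_0)<h_{\mathcal Tu}(\theta_0)\ \text{ for some }c,\ \mathcal T,\ \theta_0. \tag{3.9}$$

This rules out such objects. The object $\tilde u-cu$ has the nonconstant multiplier $m-c$, and by (3.3) its number $\ell$ is negative. That contradicts (3.9) applied to $\tilde u-cu$.

*Step 1: there is no exposed edge when $\ell>0$.* Suppose that $w$ exposes an edge. The function $a_0(\cdot,\ell)$ in (3.6) is not a nonzero constant on any open set. Otherwise $r_0+\ell\sin\varphi$ would be the square of a rational function of $e^{i\varphi}$, whereas it has a simple pole at infinity.

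Choose $\theta_0$ with $a_0(\theta_0,\ell)\ne0$, and apply Lemma 3.4 at two nearby directions where $a_0(\cdot,\ell)$ takes different values. Subtracting shows that $\Psi$ is continuous near $\ell$. It is finitely valued and vanishes for $t>\ell$, so it vanishes near $\ell$. This contradicts $x_\ell\in\operatorname{supp}\tilde F$.

*Step 2: choice of two face points.* We find two points, on faces satisfying (3.4), whose polynomials $q_1(t)$ and $q_2(t)$ are different.

If $\partial E$ is not a finite union of spheres, use Lemma 2.2 and Step 1 when $\ell>0$, and Lemma 3.2 when $\ell\le0$. In either case we get a face without umbilics. Since $R_1$ is not constant on it, two suitable nearby points will do.

If $\partial E$ is a finite union of spheres, let $d_1$ be the outer radius. Some cavity, of radius $d_2<d_1$, has a centre $x_*$ different from that of the outer sphere. Apply Lemma 2.3 twice, each time keeping in $w$ the terms of $u$ with one of these two centres. This exposes spherical faces of radii $d_1$ and $d_2$.

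To verify (3.4) we need $d_2+\ell>0$. Convexity in (3.3) gives $d_2+\ell\ge0$. Suppose that equality holds. Then $x_*$ is an exposed point of $\operatorname{supp}\tilde F$. Moreover, $\mathcal R\tilde F(\theta,p)$ depends only on $p-x_*\cdot\theta$, for $\theta\in V$ and $p>x_*\cdot\theta-\varepsilon$. By the support theorem, in a fixed ball about $x_*$ the function $\tilde F$ is invariant under all small rotations about $x_*$. It is thus radial there. It vanishes on half of that ball, hence on all of it, a contradiction.

*Step 3: the competitor has an isolated jump.* Let $\Psi_1$ and $\Psi_2$ be given by Lemma 3.4 at the two points. The function $\Phi$ is the same for both, so
$$q_1^{1/2}\Psi_1\pm q_2^{1/2}\Psi_2$$
is continuous near $\ell$, for a suitable sign.

Suppose that $(\Psi_1,\Psi_2)$ is not almost everywhere constant in any neighbourhood of some $t$. Then two different pairs of values occur with positive measure in every neighbourhood of $t$. Their difference $(e_1,e_2)\neq0$ satisfies
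$$e_1^2q_1(t)=e_2^2q_2(t).$$
There are finitely many such equations. None is an identity, because $q_1(0)=q_2(0)=1$ and $q_1\ne q_2$. So there are finitely many such $t$.

Each $\Psi_i$ is therefore constant on some interval $(\ell-\varepsilon,\ell)$. The constant is nonzero since $x_\ell\in\operatorname{supp}\tilde F$.

*Step 4: $\ell=0$.* By Step 3, $\tilde F$ is locally a multiple of the indicator of the inner side of the parallel surface $t=\ell$. Apply (2.4) to $\tilde F$ and to $F$. Since $L_{\tilde F}=mL_F$, we obtain

$$m(\rho)=C\,q(\theta,\ell)^{1/2}e^{\rho\ell}\Big(1+\frac{b_\ell-b_0}{\rho}+O(\rho^{-2})\Big),\qquad C\ne0.$$

The left side does not depend on $\theta$. On a face without umbilics, Lemma 2.1 gives $\ell=0$. For the two spherical faces we get
$$\frac{\ell}{d_1(d_1+\ell)}=\frac{\ell}{d_2(d_2+\ell)},$$
and again $\ell=0$.

By Step 3, $\tilde F=cF$ near the exposed point for some constant $c$. This proves (3.9). □

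## 4 Non-uniqueness for Rough Objects

Theorem 3.5 asks for no regularity of the competitor. We now show that regularity cannot be dropped for both objects. The proof adds faster and faster oscillations, in the manner of convex integration (see for instance [9]), and builds the two blurs along the way.

**Theorem 4.1.** *Let $u\ne0$ be a binary object and $\varepsilon>0$. There are binary objects $u_1\ne u_2$, within $\varepsilon$ of $u$ in $L^1(\mathbb R^3)$, and blurs $k_1\ne k_2$ such that*
$$k_1*H_ou_1=k_2*H_ou_2 .$$
*The blurs have $C^\infty$ densities supported in the disc of radius $\varepsilon$.*

*Proof.* We may assume $\varepsilon<\|u\|_{L^1}$. In dimension $2$ or $3$, consider the ball centred at the origin whose first Dirichlet eigenvalue is $\omega^2$. Its radius is at most $\pi/\omega$. Let $e_\omega$ be the first eigenfunction, extended by zero and normalized to have integral $1$. Then
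$$\sigma_\omega=(1+\omega^{-2}\Delta)e_\omega$$
is the uniform probability measure on the boundary of the ball.

At each stage we have real polynomials $A_1,A_2$, blurs $k_1,k_2$, and smooth axially symmetric functions $f_1,f_2$ such that

$$A_2(\Delta)f_1=A_1(\Delta)f_2\ \text{ in }\mathbb R^3,\qquad A_1(\Delta)k_1=A_2(\Delta)k_2\ \text{ in }\mathbb R^2. \tag{4.1}$$

Both $f_i$ take values in $(0,1)$ on a common open ball $O$ centred at the origin, and vanish outside it. Taking Fourier transforms in (4.1) gives $k_1*H_of_1=k_2*H_of_2$.

Put $\gamma(f)=\int f(1-f)$ and $\varepsilon_n=2^{-n}\varepsilon_0$. We start with $A_i=1$, with $k_i$ the Dirac mass, and with $f_1=f_2$ within $\varepsilon_0$ of $u$ in $L^1$. We describe step $n$ for odd $n$. For even $n$ the indices $1$ and $2$ are exchanged.

First replace $(f_1,f_2,k_1,k_2,A_1)$ by
$$\big(\sigma_\omega*f_1,\ e_\omega*f_2,\ e_\omega*k_1,\ \sigma_\omega*k_2,\ (1+\omega^{-2}X)A_1\big).$$
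This preserves all the conditions, with a slightly larger ball $O$. For large $\omega$ it changes the $f_i$ arbitrarily little. Do this once or twice, so that $p:=\deg A_1>\deg A_2$.

Next choose an axially symmetric $\psi\in C_c^\infty(O)$ with $0\le\psi<1$, and a $1$-periodic mollifier $\zeta$. Set
$$\Theta(x,s)=\psi(x)\Big(\int_0^{f_1(x)}\zeta(s-s')\,ds'-f_1(x)\Big).$$
This function has mean zero in $s$, and $0<f_1+\Theta<1$ on $O$. These two facts imply $\iint|\Theta|\le2\gamma(f_1)$. If $\zeta$ is concentrated and $\psi$ is close to $1$ on most of $O$, the mean over $s$ of $\gamma(f_1+\Theta)$ is as small as we wish.

Let $\Theta_{2p}$ be the periodic primitive of order $2p$ of $\Theta$ in $s$, with mean zero. Let $c$ be the leading coefficient of $A_1$, and put $v(x)=c^{-1}N^{-2p}\Theta_{2p}(x,Nz)$. As $N\to\infty$,
$$A_1(\Delta)v=\Theta(x,Nz)+O(N^{-1}),\qquad A_2(\Delta)v=O(N^{-2}),$$
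uniformly, with supports in a fixed compact subset of $O$. Add $A_i(\Delta)v$ to $f_i$. This preserves (4.1) and, for large $N$, the bounds on the $f_i$.

Step $n$ can thus be made to move $f_2$ by at most $\varepsilon_n$ and $f_1$ by at most $2\gamma(f_1)+\varepsilon_n$ in $L^1$, and to end with $\gamma(f_1)\le\varepsilon_n$. Since $\gamma$ is $1$-Lipschitz in $L^1$ on functions with values in $[0,1]$, the total displacement is at most $C\varepsilon_0$. For small $\varepsilon_0$, the $f_i$ converge to binary functions $u_i$ within $\varepsilon$ of $u$.

Choose the successive frequencies so that $\omega_{j+1}\ge2\omega_j$ and $\sum\pi/\omega_j<\varepsilon$. Then the $u_i$ have compact support, and the blurs converge weakly to blurs supported in the disc of radius $\varepsilon$. Each limit has infinitely many factors $e_{\omega_j}$, so its Fourier transform decays rapidly and it is smooth. The equality of the radiographs passes to the limit.

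The second moments of the two blurs differ by $4\sum\pm\omega_j^{-2}\ne0$, so $k_1\ne k_2$. Finally $u_1\ne u_2$, because $u_1=u_2\neq0$ would force $k_1=k_2$. □

## 5 The Blind Relaxed Problem

Let $\Omega=(0,R)\times(-R,R)$ contain the meridian section of $E$. Functions on $\Omega$ are extended by zero. Let $\mathcal K$ be a set of blurs that is compact for the weak convergence of probability measures, for instance all the blurs supported in a given closed disc. We make the blur an unknown in the problem of [3]:

$$(\mathcal B_\alpha)\qquad\begin{cases}\min\ \dfrac12\|k*H_ou-g\|^2_{L^2(\mathbb R^2)}+\dfrac\lambda2\|\nabla u\|^2_{L^2(\Omega)},\\[2mm] (u,k)\in\mathcal D_\alpha\times\mathcal K .\end{cases}$$

**Theorem 5.1.** *Let $u^\dagger=\chi_E$, where $E$ is a regular solid that is not spherically symmetric. Let $k^\dagger\in\mathcal K$ and $\|g_n-k^\dagger*H_ou^\dagger\|_{L^2}\le\delta_n$. Suppose that $\alpha_n,\lambda_n>0$ satisfy*
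$$\lambda_n/\alpha_n\to0,\qquad\alpha_n+\delta_n^2=O(\lambda_n/\alpha_n).$$
*Then the problems $(\mathcal B_{\alpha_n})$ with data $g_n$ and weights $\lambda_n$ have solutions. Any solutions $(u_n,k_n)$ satisfy $u_n\to u^\dagger$ in $L^2(\Omega)$ and $k_n\rightharpoonup k^\dagger$.*

When $\delta_n\to0^+$, one admissible choice is $\alpha_n=\delta_n^2$ and $\lambda_n=\alpha_n^2$.

*Proof.* The operator $H_o$ is bounded from $L^2(\Omega)$ to $L^2(\mathbb R^2)$, by the Cauchy–Schwarz inequality along rays. By Plancherel's theorem and dominated convergence, $(u,k)\mapsto k*H_ou$ is continuous from $L^2(\Omega)\times\mathcal K$ to $L^2(\mathbb R^2)$. Existence follows from the compact embedding of $H^1(\Omega)$ in $L^2(\Omega)$.

The profile has finite length. So, for small fixed $c>0$, the function
$$v_n=\Big(1-\frac{\operatorname{dist}(\cdot,E)}{c\alpha_n}\Big)_+$$
belongs to $\mathcal D_{\alpha_n}$. It satisfies $\|v_n-u^\dagger\|^2\le C\alpha_n$ and $\|\nabla v_n\|^2\le C/\alpha_n$.

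Comparison with $(v_n,k^\dagger)$ bounds the minimum by $C\lambda_n/\alpha_n$. The residual therefore tends to zero, and $\alpha_n\|\nabla u_n\|^2\le C$. As in the Modica–Mortola compactness argument [17],

$$\int_\Omega\sqrt{u_n(1-u_n)}\,|\nabla u_n|\le\sqrt{\alpha_n}\,\|\nabla u_n\|\le C .$$

So the functions $\int_0^{u_n}\sqrt{s(1-s)}\,ds$ are bounded in $BV(\Omega)$, and $(u_n)$ is relatively compact in $L^2(\Omega)$.

At any cluster point $(\tilde u,\tilde k)$ of $(u_n,k_n)$, the function $\tilde u$ is binary and $\tilde k*H_o\tilde u=k^\dagger*H_ou^\dagger$. Theorem 3.5 applies to it, since that theorem requires no smoothness of the competitor. Hence $(\tilde u,\tilde k)=(u^\dagger,k^\dagger)$, and the whole sequence converges. □

## 6 Conclusion

For a regular solid that is not spherically symmetric, the binary constraint makes a single exact radiograph determine its own radial blur. The relaxed constraint of [3] retains this information in the limit $\alpha\to0$.

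The hypotheses on the solid cannot simply be removed. Theorem 4.1 shows this for regularity. For connectedness, apply the example in Theorem 3.5 to two equal, distant balls centred on the axis.

Our results give no rate of convergence, and Theorem 5.1 concerns global minimizers. It also remains open to describe the non-uniqueness when both objects are only assumed to have finite perimeter.

## References

[1] R. Abraham, M. Bergounioux and E. Trélat, A penalization approach for tomographic reconstruction of binary axially symmetric objects, *Appl. Math. Optim.* 58 (2008) 345–371.

[2] C.A. Berenstein and P.C. Yang, An inverse Neumann problem, *J. Reine Angew. Math.* 382 (1987) 1–21.

[3] M. Bergounioux and A. Srour, A relaxation method for smooth tomographic reconstruction of binary axially symmetric objects, *Pacific J. Optim.* 5 (2009) 39–51.

[4] J. Boman and E.T. Quinto, Support theorems for real-analytic Radon transforms, *Duke Math. J.* 55 (1987) 943–948.

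[5] L. Brown, B.M. Schreiber and B.A. Taylor, Spectral synthesis and the Pompeiu problem, *Ann. Inst. Fourier* 23 (1973) 125–154.

[6] L.A. Caffarelli, The regularity of free boundaries in higher dimensions, *Acta Math.* 139 (1977) 155–184.

[7] T.F. Chan and C.K. Wong, Total variation blind deconvolution, *IEEE Trans. Image Process.* 7 (1998) 370–375.

[8] A. De Cezaro, E. Hafemann and A. Leitão, A piecewise constant levelset approach for semi-blind deconvolution: Application to barcode decoding, arXiv:2606.01156, 2026.

[9] C. De Lellis and L. Székelyhidi Jr., The Euler equations as a differential inclusion, *Ann. of Math.* 170 (2009) 1417–1436.

[10] S. Esedoglu, Blind deconvolution of bar code signals, *Inverse Problems* 20 (2004) 121–135.

[11] J. Guo, Convex counterexamples to the Schiffer and Pompeiu conjectures in dimensions 2–18, 20, and 21, arXiv:2609.35419, 2026.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, second edition, Springer, Berlin, 1990.

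[13] K.T. Joyce, J.M. Bardsley and A. Luttman, Point spread function estimation in X-ray imaging with partially collapsed Gibbs sampling, *SIAM J. Sci. Comput.* 40 (2018) B766–B787.

[14] D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 4 (1977) 373–391.

[15] R.G. Lane and R.H.T. Bates, Automatic multidimensional deconvolution, *J. Opt. Soc. Amer. A* 4 (1987) 180–188.

[16] D. Ludwig, Exact and asymptotic solutions of the Cauchy problem, *Comm. Pure Appl. Math.* 13 (1960) 473–508.

[17] L. Modica, The gradient theory of phase transitions and the minimal interface criterion, *Arch. Rational Mech. Anal.* 98 (1987) 123–142.

[18] M. Salo and H. Shahgholian, Free boundary methods and non-scattering phenomena, *Res. Math. Sci.* 8 (2021), article 58.

[19] S.A. Williams, Analyticity of the boundary for Lipschitz domains without the Pompeiu property, *Indiana Univ. Math. J.* 30 (1981) 357–369.

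[20] Q. Zhang, X. Yang, L. He, L.-J. Deng and J. Liu, Blind deconvolution of binary and pattern images with pixel intensity constraints and sparse gradient prior, arXiv:2609.23268, 2026.
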